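\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assump}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\setT}{\mathcal{T}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\setE}{\mathcal{E}}
\newcommand{\Sn}{\mathbf{S}}
\newcommand{\Rf}{\mathbf{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\diff}{\mathrm{d}}

\title{Optimal Multiple Stopping with Arbitrary Maturity and Random Refraction Times under L\'evy Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
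\maketitle

\begin{abstract}
We consider call options with several exercise rights, separated by i.i.d.\ refraction times, in an exponential L\'evy model. Leung, Yamazaki and Zhang proved that ordered up-crossing strategies are optimal for the perpetual contract when the upward jumps are of phase type. We prove this for every finite maturity, every refraction distribution, and every L\'evy process that can increase and whose Laplace exponent satisfies $\psi(1)<\infty$, provided that the discount rate satisfies $\alpha\ge\min\{0,\psi(1)\}$. The perpetual contract is included when $\psi(p)<\alpha$ for some $p\ge1$. The condition on $\alpha$ is sharp for each such process: if it fails, then for some finite maturity and some refraction distribution no up-crossing strategy is optimal from all initial prices. When $\psi(1)<\alpha$, we characterize the exercise boundaries by recursive equations and show that they converge to the perpetual thresholds as the maturity grows. The main tool is a comparison theorem that requires no Markov property.
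\end{abstract}

\noindent{\small\textbf{Key words:} optimal multiple stopping; finite maturity; negative discount rate; random refraction times; L\'evy processes; swing option}

\section{Introduction}
The holder of a swing call may collect the payoff $(\e^{X_t}-K)^+$ up to $n$ times before a maturity $T$, but must wait for a \emph{refraction time} after each exercise. We take $X$ to be a L\'evy process with Laplace exponent $\psi$, and the refraction times to be i.i.d. The discount rate $\alpha$ may have either sign, as it does for stock loans \cite{XZ}. Our question is whether it is optimal to use each right as soon as $X$ rises above a boundary. With one right, convexity of the value function makes the exercise region an interval. With several rights, the reward includes the value of the remaining ones. It is then curved, and convexity no longer excludes a disconnected exercise region.

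Leung, Yamazaki and Zhang \cite[Theorem 3.2]{LYZ} answered the question for $T=\infty$. They assume that the upward jumps of $X$ are absent or of phase type, that the increment of $X$ over a refraction time has no atoms, and that either $\psi(1)<\alpha$, or $\psi(1)=\alpha<0$ and $\psi'(1)<0$. They show that up-crossing times are optimal, that the thresholds are non-increasing in the number of remaining rights, and that each threshold is the unique root of a recursive equation. Perpetual swing puts had been treated by Carmona and Touzi \cite{CT} and Zeghal and Mnif \cite{ZM}. Long and Zhang \cite{LZ} later obtained ordered thresholds for perpetual problems under general L\'evy processes. If $\alpha\ge\psi(1)$, a change of num\'eraire turns the call into a put with a non-negative discount rate, so we regard the threshold property for $T=\infty$ as essentially known. The proofs in \cite{LYZ,LZ} write the reward as an expected function of the supremum of $X$, and they rely on the infinite horizon.

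Less is known for a finite maturity. Optimal strategies exist in considerable generality \cite{CT,Bender,RVB}, and a free-boundary problem for a jump diffusion is studied in \cite{Ano10}. The closest result on the shape of the exercise regions is due to Ano \cite{AnoBS}, who obtains ordered one-sided boundaries for the swing put in the Black--Scholes model, with a positive interest rate and a constant refraction time. An extension to one-dimensional diffusions under a single-crossing condition is given in \cite{AnoDiff}. De Angelis and Kitapbayev \cite{DK} study a different contract, in which all rights must be used.

We settle the question for L\'evy processes with $\psi(1)<\infty$ that are not non-increasing. If
\begin{equation}\label{rate}
\alpha\ge\min\{0,\psi(1)\},
\end{equation}
then ordered up-crossing strategies are optimal for every finite maturity, every number of rights and every refraction distribution. They are also optimal for $T=\infty$ if $\psi(p)<\alpha$ for some $p\ge1$ (Theorem \ref{main}). If \eqref{rate} fails, then so does the conclusion, for each such process, with two rights and a suitable maturity and refraction distribution (Theorem \ref{converse}). Under conditions on the rates that include those of \cite{LYZ}, each boundary is the unique solution of a recursive equation within a natural class (Theorem \ref{equation}). When $\psi(1)<\alpha$, the boundaries converge to the perpetual thresholds as $T\to\infty$ (Proposition \ref{limit}). We do not address smooth fit or Lipschitz regularity of the boundaries, which \cite{AnoBS} studies in the Black--Scholes case.

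Our method is to order processes by requiring their difference to be a non-negative supermartingale. Both steps of the multiple stopping recursion preserve this order. Under \eqref{rate}, raising the initial price raises the reward in this order, up to a positive factor. The order is the specific order of potential theory, whose relation to r\'eduites goes back to Mokobodzki. Supermartingale differences were used in \cite{CT} and \cite[Proposition 2.2]{LYZ} to compare different numbers of rights. Here we use them to compare different rewards, with no prior knowledge of the exercise regions. This also yields, outside the Markov setting, an exercise signal that serves all strikes at once (Corollary \ref{strike}). For one right, such a signal was found by Bank and F\"ollmer \cite{BF}. Our boundary equation is modeled on the related representation problem of Bank and El Karoui \cite{BEK}.

Section \ref{sec2} states the problem for a general reward and gives the comparison theorem. Section \ref{sec3} contains the results for L\'evy models, Section \ref{sec4} gives two examples, and Section \ref{sec5} concludes. The proofs are collected in the Appendix.

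\section{Problem Formulation and General Properties}\label{sec2}
Let $(\Omega,\F,\p)$ carry a filtration $\mathbb F=(\F_t)_{t\ge0}$ satisfying the usual conditions. Fix $T\in[0,\infty]$ and put $I=[0,T]\cap\R$. Let $\setT$ be the set of $\mathbb F$-stopping times with values in $I\cup\{\infty\}$. \emph{Any time beyond $T$ is read as $\infty$, and every process vanishes at $\infty$.} We set $\inf\emptyset=\infty$. Relations between processes hold up to indistinguishability. The refraction times $\delta,\delta_1,\delta_2,\dots$ are i.i.d., take values in $[0,\infty)$, and are independent of $\F_\infty$.

\begin{definition}
A \emph{reward} is a real, adapted, c\`adl\`ag, quasi-left-continuous process $(G_t)_{t\in I}$ such that $\E[\sup_{t\in I}G_t^+]<\infty$ and, if $T=\infty$, $\limsup_{t\to\infty}G_t\le0$ a.s.
\end{definition}

As in \cite{LYZ}, $\tau_i$ denotes the exercise time when $i$ rights remain. A strategy $(\tau_n,\dots,\tau_1)$ is admissible if $\tau_n\in\setT$ and, for $i<n$, $\tau_i$ is a stopping time of $\mathbb F$ enlarged by $\delta_n,\dots,\delta_{i+1}$ with $\tau_i\ge\tau_{i+1}+\delta_{i+1}$. The problem is to find
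\begin{equation}\label{problem}
\sup\ \E\Big[\sum_{i=1}^nG^+_{\tau_i}\Big]
\end{equation}
over admissible strategies. The optimal strategy below only observes the end of each refraction period when it occurs. It is therefore also optimal under the smaller filtrations used in \cite{CIJ,LYZ}.

Let $\setS$ be the cone of optional processes $N\ge0$ such that $\E N_\rho\le\E N_\sigma<\infty$ whenever $\sigma\le\rho$ in $\setT$. Replacing both times by $\infty$ outside a set in $\F_\sigma$ shows that $\E[N_\rho|\F_\sigma]\le N_\sigma$. Thus $\setS$ consists of the non-negative strong supermartingales. Right-continuity is not required, because atoms of $\delta$ destroy it when $T<\infty$ (see \cite{Bender}). We write
\[
Z\succeq Z'\quad\text{if}\quad Z-Z'\in\setS .
\]

We use two operators. If $Z$ is optional and $Z^+$ is of class (D), there is a smallest element $\Sn Z$ of $\setS$ dominating $Z$, its Snell envelope. It satisfies
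\[
(\Sn Z)_\sigma=\operatorname*{ess\,sup}_{\tau\in\setT,\ \tau\ge\sigma}\E[Z_\tau|\F_\sigma],\qquad \E(\Sn Z)_\sigma=\sup_{\tau\in\setT,\ \tau\ge\sigma}\E Z_\tau ;
\]
see \cite[Appendix I]{DM} or \cite{EK}. Since $\tau=\infty$ is allowed, these suprema are the same for $Z$ and $Z^+$. For $N\in\setS$, let $\Rf N$ be the optional projection of $(N_{t+\delta})_{t\in I}$, so that
\[
(\Rf N)_\sigma=\E[N_{\sigma+\delta}|\F_\sigma],\qquad \E(\Rf N)_\sigma=\int\E N_{\sigma+u}\,\p(\delta\in\diff u).
\]
The operator $\Rf$ is linear, maps $\setS$ into $\setS$, and satisfies $\Rf N\le N$.

Given a reward $G$, define $V^{(0)}=0$ and, for $k\ge1$,
\begin{equation}\label{recursion}
Z^{(k)}=G+\Rf V^{(k-1)},\qquad V^{(k)}=\Sn Z^{(k)},\qquad \setE^{(k)}=\{V^{(k)}=Z^{(k)}\}\subset\Omega\times I .
\end{equation}
By induction, $V^{(k-1)}_t\le V^{(k)}_t\le k\,\E[\sup G^+|\F_t]$, so the recursion is well defined. In particular $V^{(k)}\ge\Rf V^{(k-1)}$, which gives
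\begin{equation}\label{plus}
V^{(k)}=\Sn\big(G^++\Rf V^{(k-1)}\big),\qquad \setE^{(k)}\subset\{G\ge0\}.
\end{equation}
We call $\setE^{(k)}$ the exercise set. It does not change if $G$ is multiplied by a positive constant. Let $\theta_k(\sigma)=\inf\{t\in I:t\ge\sigma,\ V^{(k)}_t=Z^{(k)}_t\}$.

The next two statements are versions of known results \cite{EK,KQ,CT,Bender,CIJ}. We prove them in order to cover a finite maturity and an arbitrary refraction distribution together.

\begin{lem}\label{exist}
For $k\ge1$, $\sigma\in\setT$ and $\theta=\theta_k(\sigma)$, we have $V^{(k)}_\theta=Z^{(k)}_\theta$ a.s.\ and $\E V^{(k)}_\theta=\E V^{(k)}_\sigma$.
\end{lem}

\begin{prop}\label{reduction}
The supremum in \eqref{problem} equals $\E V^{(n)}_0$. It is attained by $\tau_n^\star=\theta_n(0)$ and $\tau_i^\star=\theta_i(\tau^\star_{i+1}+\delta_{i+1})$, $i=n-1,\dots,1$.
\end{prop}

It remains to describe the exercise sets. The key step is that the Snell envelope preserves the order $\succeq$.

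\begin{lem}\label{order}
Let each of $Z$ and $Z'$ be one of the processes $Z^{(k)}$ in \eqref{recursion}, possibly for different rewards and different $k$. If $Z\succeq Z'$, then $\Sn Z\succeq\Sn Z'$ and $\Sn Z-\Sn Z'\le Z-Z'$.
\end{lem}

\begin{thm}\label{compare}
Let $k\ge1$.
\begin{enumerate}
\item[(i)] Let $G\succeq G'$ be rewards, put $N=G-G'$, and mark the objects built from $G'$ with a prime. Then
\[
Z^{(k)}-Z'^{(k)}\succeq N,\qquad V^{(k)}\succeq V'^{(k)},\qquad V^{(k)}-V'^{(k)}\le Z^{(k)}-Z'^{(k)}\le kN .
\]
In particular, $\setE'^{(k)}\subset\setE^{(k)}$.
\item[(ii)] For every reward, $V^{(k+1)}\succeq V^{(k)}$ and $\setE^{(k)}\subset\setE^{(k+1)}$.
\end{enumerate}
\end{thm}

In the following consequence, one may think of $Y$ as a discounted price and of $D$ as a discount factor.

\begin{cor}\label{strike}
Let $Y,D\ge0$ be adapted c\`adl\`ag processes such that $Y-KD$ is a reward for every $K>0$. Suppose that at least one of $Y$ and $D$ is a supermartingale. Then there are optional processes $0\le\kappa^{(1)}\le\kappa^{(2)}\le\cdots\le\infty$ such that, for every $K>0$, the exercise sets of $Y-KD$ are $\setE^{(k)}=\{\kappa^{(k)}\ge K\}$.
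\end{cor}

\section{Analytical Results}\label{sec3}
Now let $X$ be a L\'evy process with $X_0=0$, let $\mathbb F$ be its augmented natural filtration, and put $\psi(\beta)=\log\E[\e^{\beta X_1}]$. Fix $\alpha\in\R$ and $K>0$. The log-price is $x+X$, and the reward is
\[
G^x_t=\e^{-\alpha t}(\e^{x+X_t}-K)=\e^xY_t-K\e^{-\alpha t},\qquad Y_t:=\e^{-\alpha t+X_t}.
\]
The following assumption is in force throughout this section.

\begin{assump}\label{standing}
The paths of $X$ are not a.s.\ non-increasing, and $\psi(1)<\infty$. If $T=\infty$, then $\psi(p)<\alpha$ for some $p\ge1$. (If $T<\infty$, we put $p=1$.)
\end{assump}

For $t\in I$ and $x\in\R$, define $v^{(0)}=0$ and
\begin{align*}
\phi^{(k)}(t,x)&=\e^x-K+\E\big[\e^{-\alpha\delta}v^{(k-1)}(t+\delta,x+X_\delta)\big],\\
v^{(k)}(t,x)&=\sup_{\tau\in\setT}\E\big[\e^{-\alpha\tau}\phi^{(k)}(t+\tau,x+X_\tau)\big],
\end{align*}
where a term is zero if its time argument lies outside $I$. These functions depend on $(t,T)$ only through $T-t$. A statement proved at $t=0$ for all maturities therefore holds for all $t$.

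\begin{lem}\label{markov}
Each $G^x$ is a reward. The functions $v^{(k)}$ and $\phi^{(k)}$ are Borel, non-increasing in $t$, and non-decreasing and convex in $\e^x$, and $0\le v^{(k)}\le C_k\e^{px}$ for a constant $C_k$. For the reward $G^x$,
\[
V^{(k)}_t=\e^{-\alpha t}v^{(k)}(t,x+X_t),\qquad Z^{(k)}_t=\e^{-\alpha t}\phi^{(k)}(t,x+X_t).
\]
\end{lem}

Thus $v^{(n)}(0,x)$ is the value of the swing call. The exercise region with $k$ rights at time $t$ is
\[
E_k(t)=\{x\in\R:v^{(k)}(t,x)=\phi^{(k)}(t,x)\}.
\]
It is closed, and by \eqref{plus} it lies in $[\log K,\infty)$.

\subsection{Optimality of Threshold Strategies}
Our main result is the following.

\begin{thm}\label{main}
Suppose that Assumption \ref{standing} holds and $\alpha\ge\min\{0,\psi(1)\}$. Then there are Borel functions $x_k^\star:I\to[\log K,\infty]$, lower semicontinuous from the right, such that $E_k(t)=[x_k^\star(t),\infty)$ and
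\[
\log K\le x_n^\star(t)\le x_{n-1}^\star(t)\le\cdots\le x_1^\star(t),\qquad t\in I .
\]
For every $x\in\R$, problem \eqref{problem} with reward $G^x$ is solved by the up-crossing times
\[
\tau_i^\star=\inf\{t\in I:\ t\ge\sigma_i,\ x+X_t\ge x_i^\star(t)\},\qquad \sigma_n=0,\quad\sigma_i=\tau^\star_{i+1}+\delta_{i+1}.
\]
If $T=\infty$, the $x_k^\star$ are finite constants larger than $\log K$, and $0<v^{(1)}<v^{(2)}<\cdots<v^{(n)}$.
\end{thm}

An infinite boundary means that there is no exercise at that time. The condition on $\alpha$ cannot be weakened for any of the processes considered.

\begin{thm}\label{converse}
Suppose that $X$ is not non-increasing, $\psi(1)<\infty$, and $\alpha<\min\{0,\psi(1)\}$. Then there are a finite maturity $T$, a refraction time taking two positive values, and a point $x_0$ with the following property for $n=2$. Every optimal strategy from $x_0$ exercises at time $0$, whereas for all sufficiently large $x$ no optimal strategy does. In particular, $E_2(0)$ is non-empty and bounded.
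\end{thm}

Hence, for a given process, up-crossing strategies are optimal for all finite maturities, refraction distributions and numbers of rights \emph{if and only if} \eqref{rate} holds.

\subsection{Determination of the Exercise Boundaries}
In this subsection we assume, for finite $T$ as well, that
\begin{equation}\label{strong}
\psi(1)\le\alpha\qquad\text{and}\qquad\psi(\beta)<\alpha\ \text{ for some }\beta\ge1 .
\end{equation}
This holds if $\psi(1)<\alpha$. It also holds in the second case of \cite{LYZ}, where $\psi$ is finite beyond $1$, $\psi(1)=\alpha$ and $\psi'(1)<0$.

If $T<\infty$, let $\mathcal B$ be the set of Borel functions $b:I\to\R$ that are lower semicontinuous from the right. If $T=\infty$, let $\mathcal B$ be the set of real constants. Write $\partial$ for the right derivative in $x$. For $b\in\mathcal B$, put
\[
J^{(k)}_b(t,y)=\E\big[\e^{-\alpha\tau}\,\partial\phi^{(k)}(t+\tau,y+X_\tau)\big],\qquad \tau=\inf\{u\ge0:t+u\in I,\ y+X_u\ge b(t+u)\}.
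\]

\begin{thm}\label{equation}
Suppose that Assumption \ref{standing} and \eqref{strong} hold. Then $x_k^\star$ is bounded, and it is the only $b\in\mathcal B$ satisfying
\begin{equation}\label{beq}
\phi^{(k)}(t,b(t))=\int_{-\infty}^{b(t)}J^{(k)}_b(t,y)\,\diff y\qquad\text{for all }t\in I .
\end{equation}
Moreover,
\begin{equation}\label{vrep}
v^{(k)}(t,x)=\int_{-\infty}^xJ^{(k)}_{x_k^\star}(t,y)\,\diff y .
\end{equation}
\end{thm}

The theorem gives a recursion: $v^{(k-1)}$ determines $\phi^{(k)}$, equation \eqref{beq} determines $x_k^\star$, and \eqref{vrep} gives $v^{(k)}$.

\begin{remark}
Let $T=\infty$, let $X$ have no upward jumps, and let $\Phi(\alpha)$ be the largest root of $\psi=\alpha$. Then $J^{(k)}_b(y)=\e^{-\Phi(\alpha)(b-y)}\partial\phi^{(k)}(b)$ for $y<b$. Equation \eqref{beq} becomes $\partial\phi^{(k)}(b)=\Phi(\alpha)\phi^{(k)}(b)$, which is the first order condition of \cite{LYZ}.
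\end{remark}

Finally, the perpetual thresholds are limits of the finite-maturity boundaries. This does not follow from monotonicity in $T$, since for $k\ge2$ both $v^{(k)}$ and $\phi^{(k)}$ grow with the maturity.

\begin{prop}\label{limit}
Suppose that $\psi(1)<\alpha$, and write $x^\star_{k,T}$ for the boundary with maturity $T$. Then $x^\star_{k,T}(0)\to x^\star_{k,\infty}$ as $T\to\infty$, for every $k\ge1$.
\end{prop}

\section{Examples}\label{sec4}
\subsection{Swing Puts with Stochastic Volatility and Interest Rates}
Let $T<\infty$ and $S_t=sL_t$, where $L$ is a positive, adapted, c\`adl\`ag, quasi-left-continuous process that does not depend on the initial price $s$. This covers exponential L\'evy, Heston and regime-switching models. Let $\Lambda_t=\exp(-\int_0^tr_u\diff u)$ for a progressively measurable short rate $r\ge0$ with integrable paths. The put reward is $K\Lambda-s\Lambda L$, and $K\Lambda$ is a supermartingale. Corollary \ref{strike} applies with $s$ in the role of the strike. With $k$ rights left, it is therefore optimal to exercise as soon as $S_t\le\kappa^{(k)}_tL_t$. These random boundaries do not depend on $s$ and are non-decreasing in $k$.

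\subsection{A Disconnected Perpetual Exercise Region}
When \eqref{rate} fails, De Donno, Palmowski and Tumilewicz \cite{DPT} describe perpetual exercise regions by two critical prices. The following example shows that, with two rights, such a description is not valid for all parameters, even in the Black--Scholes model.

Take $X_t=B_t-12t$ for a standard Brownian motion $B$, and let $\alpha=-22$, $K=1$, $\delta=1$ and $T=\infty$. Then $\psi(12)<\alpha=\psi(2)$, so Assumption \ref{standing} holds. Under the measure $\mathbb Q$ with density process $\e^{2X_t-\alpha t}$, the drift of $X$ is $-10$. Put $w_k=\e^{-2x}v^{(k)}$ and $f_k=\e^{-2x}\phi^{(k)}$. With $\xi$ standard normal,
\[
w_k(x)=\sup_\tau\E^{\mathbb Q}[f_k(x+X_\tau);\tau<\infty],\quad f_1(x)=\e^{-x}-\e^{-2x},\quad f_2(x)=f_1(x)+\E\,w_1(x-10+\xi).
\]
The function $f_1$ is negative on $(-\infty,0)$ and attains its maximum $1/4$ at $\log2$. Hence $w_1=1/4$ on $[\log2,\infty)$, and $\log 2\in E_1\subset E_2$ by Theorem \ref{compare}(ii).

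Under $\mathbb Q$, the supremum of $X$ is exponential with rate $20$, so $w_1(y)\le\frac14\min\{1,\e^{20y}\}\le\e^{8y}$. It follows that $f_2\le f_1+\e^{-32}$ on $(-\infty,2]$. In particular $f_2(2)<1/4=w_1(2)\le w_2(2)$, so $2\notin E_2$. On the other hand,
\[
f_2(20)\ge\e^{-20}-\e^{-40}+\tfrac14\p(\xi\ge-9)\ge\tfrac14+\e^{-20}-2\e^{-40}>\tfrac14+\e^{-32}.
\]
Since $f_2$ is continuous and tends to $1/4$ at $+\infty$, it attains its global maximum at some $z>2$. Then $w_2(z)=f_2(z)$. Thus $E_2$ contains $\log2$ and $z$, but not the intermediate point $2$.

\section{Conclusions}\label{sec5}
For L\'evy processes that can increase and have $\psi(1)<\infty$, the inequality $\alpha\ge\min\{0,\psi(1)\}$ decides whether all finite-maturity swing calls are solved by up-crossing strategies. It says that the discounted price or the discounted strike is a supermartingale, and in this form it remains sufficient in the non-Markovian setting of Corollary \ref{strike}. Two questions are left open: the continuity of the boundaries for general L\'evy processes, and the number of components of the exercise regions when the inequality fails.

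\appendix
\section{Appendix}
\subsection{Proof of Lemma \ref{exist}}
Call a process $Z$ \emph{upper semicontinuous} (u.s.c.) if $\limsup_m\E Z_{\tau_m}\le\E Z_\tau$ for every monotone sequence $\tau_m\to\tau$ in $\setT$. A reward is u.s.c.\ by Fatou's lemma; note that $\infty$ is an isolated point of $I\cup\{\infty\}$ if $T<\infty$. So $Z^{(1)}$ is u.s.c. We assume that $Z=Z^{(k)}$ is u.s.c., prove the lemma for $V=V^{(k)}$, and then show that $Z^{(k+1)}$ is u.s.c.

For $\tau\ge\sigma$, put $r(\tau)=\E V_\sigma-\E Z_\tau\ge0$. Since $Z_{\tau\wedge\rho}+Z_{\tau\vee\rho}=Z_\tau+Z_\rho$, we have $r(\tau\wedge\rho)\le r(\tau)+r(\rho)$. Choose $\tau_m\ge\sigma$ with $r(\tau_m)\le2^{-m}$. Semicontinuity gives first $r(\inf_{j\ge m}\tau_j)\le2^{1-m}$, and then $r(\hat\tau)=0$ for $\hat\tau=\liminf_m\tau_m$. Thus
\[
\E V_\sigma=\E Z_{\hat\tau}\le\E V_{\hat\tau}\le\E V_\sigma .
\]
Hence $V_{\hat\tau}=Z_{\hat\tau}$, $\theta\le\hat\tau$, and $\E V_\rho=\E V_\sigma$ whenever $\sigma\le\rho\le\hat\tau$.

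Apply the optional section theorem to the sets $\setE^{(k)}\cap[\theta,\theta+1/m]$ and take successive minima. This gives $\rho_m\downarrow\theta$ in $\setT$ with $V_{\rho_m}=Z_{\rho_m}$, and we may replace $\rho_m$ by $\rho_m\wedge\hat\tau$. Then $\E Z_\theta\ge\limsup_m\E Z_{\rho_m}=\E V_\sigma=\E V_\theta$. Since $Z\le V$, both assertions follow.

Now let $\sigma_m\uparrow\sigma$. The times $\theta_k(\sigma_m)$ increase to some $\tau\ge\sigma$, so
\[
\limsup_m\E V_{\sigma_m}=\limsup_m\E Z_{\theta_k(\sigma_m)}\le\E Z_\tau\le\E V_\sigma .
\]
For each $u\ge0$ we have $\sigma_m+u\uparrow\sigma+u$, also when times beyond $T$ are read as $\infty$. By bounded convergence in $u$, $\limsup_m\E(\Rf V)_{\sigma_m}\le\E(\Rf V)_\sigma$. For decreasing sequences this inequality holds because $\Rf V\in\setS$. Therefore $Z^{(k+1)}=G+\Rf V$ is u.s.c. \qed

\subsection{Proof of Proposition \ref{reduction}}
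For an admissible strategy, put $\sigma_n=0$ and $\sigma_{i-1}=\tau_i+\delta_i$. Conditionally on $\delta_n,\dots,\delta_{i+1}$, the times $\sigma_i\le\tau_i$ belong to $\setT$, and $\delta_i$ is independent of $\F_\infty$. By \eqref{plus},
\[
\E\big[G^+_{\tau_i}+V^{(i-1)}_{\sigma_{i-1}}\big]=\E\big[(G^++\Rf V^{(i-1)})_{\tau_i}\big]\le\E V^{(i)}_{\tau_i}\le\E V^{(i)}_{\sigma_i}.
\]
Summing over $i$ bounds the payoff by $\E V^{(n)}_0$. For the times $\tau_i^\star$, both inequalities are equalities by Lemma \ref{exist}. \qed

\subsection{Proof of Lemma \ref{order}}
Put $V=\Sn Z$, $V'=\Sn Z'$, $N=Z-Z'$ and $W=V-V'\ge0$. The process $V'+N$ belongs to $\setS$ and dominates $Z$, so $W\le N$. Where $V'=Z'$, we also have $W\ge Z-Z'=N$, and hence $W=N$.

Let $\sigma\le\rho$ in $\setT$, and let $\theta$ be the first entrance time of $\{V'=Z'\}$ from $\sigma$ on. By Lemma \ref{exist}, $W_\theta=N_\theta$ and $\E V'_{\rho\wedge\theta}=\E V'_\sigma$. Since $N\in\setS$,
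\[
\E[W_\rho;\theta\le\rho]\le\E[N_\rho;\theta\le\rho]\le\E[N_\theta;\theta\le\rho]=\E[W_\theta;\theta\le\rho].
\]
Consequently
\[
\E W_\rho\le\E W_{\rho\wedge\theta}=\E V_{\rho\wedge\theta}-\E V'_\sigma\le\E W_\sigma ,
\]
so $W\in\setS$. \qed

\subsection{Proof of Theorem \ref{compare}}
For (i), suppose that $W=V^{(k-1)}-V'^{(k-1)}$ belongs to $\setS$ and $W\le(k-1)N$. This is trivial for $k=1$. Then $Z^{(k)}-Z'^{(k)}=N+\Rf W$, where $\Rf W\in\setS$ and $\Rf W\le W$. This proves the statements about $Z^{(k)}-Z'^{(k)}$. Lemma \ref{order} gives those about $V^{(k)}-V'^{(k)}$ and closes the induction. The inclusion follows from $0\le V^{(k)}-Z^{(k)}\le V'^{(k)}-Z'^{(k)}$.

For (ii), we have $V^{(1)}\succeq V^{(0)}$. If $V^{(k)}\succeq V^{(k-1)}$, then $Z^{(k+1)}\succeq Z^{(k)}$. Lemma \ref{order} gives $V^{(k+1)}\succeq V^{(k)}$ and $0\le V^{(k+1)}-Z^{(k+1)}\le V^{(k)}-Z^{(k)}$. \qed

\subsection{Proof of Corollary \ref{strike}}
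If $D$ is a supermartingale, use the rewards $Y-KD$. Otherwise use $Y/K-D$, which have the same exercise sets. For $K'<K$, the reward for $K'$ exceeds the reward for $K$ by $N=(K-K')D$ or by $N=(1/K'-1/K)Y$, respectively, and $N\in\setS$. Write $U^K=V^{(k)}-Z^{(k)}$ for the strike $K$. Theorem \ref{compare}(i) gives
\[
0\le U^{K'}\le U^K\le U^{K'}+kN .
\]
Let $\kappa^{(k)}$ be the supremum of the rational $K>0$ with $U^K=0$, where $\sup\emptyset=0$. For a fixed real $K>0$, these inequalities show that $U^K=0$ if and only if $U^{K'}=0$ for all rational $K'<K$. This in turn holds if and only if $\kappa^{(k)}\ge K$. Monotonicity in $k$ follows from Theorem \ref{compare}(ii). \qed

\subsection{Proof of Lemma \ref{markov}}
Doob's $L^2$ inequality for the martingale $\e^{pX_t/2-\psi(p/2)t}$ shows that $\e^{pX}$ has an integrable supremum on bounded intervals. If $T=\infty$, then
\[
\sum_{j\ge0}\E\Big[\sup_{j\le t\le j+1}\e^{-\alpha t+pX_t}\Big]\le C\sum_{j\ge0}\e^{(\psi(p)-\alpha)j}<\infty .
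\]
So $\sup_{t\in I}\e^{-\alpha t+pX_t}$ is always integrable, and $\e^{-\alpha t+pX_t}\to0$ a.s.\ if $T=\infty$. Since $(\e^x-K)^+\le K^{1-p}\e^{px}$ and $X$ is quasi-left-continuous, $G^x$ is a reward.

In the definition of $v^{(k)}$ we may replace $\phi^{(k)}$ by its positive part. The bound, the monotonicity and the convexity then follow by induction, because they are preserved by the sums, positive parts, expectations and suprema involved. A function that is monotone in $t$ and continuous in $x$ is Borel.

The formula for $V^{(k-1)}$ implies the formula for $Z^{(k)}$ by the strong Markov property. To obtain the formula for $V^{(k)}$, fix $\sigma\in\setT$ and work on $\{\sigma<\infty\}$. If $\tau\ge\sigma$, then conditionally on $\F_\sigma$ the time $\tau-\sigma$ is a stopping time of the independent copy $X_{\sigma+\cdot}-X_\sigma$. Hence $V^{(k)}_\sigma\le\e^{-\alpha\sigma}v^{(k)}(\sigma,x+X_\sigma)$.

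For the reverse inequality, take a countable dense set $Q\subset I$ that contains $T$, if $T$ is finite, and all discontinuity points of $v^{(k)}(\cdot,y)$ for rational $y$. Let $q\in Q$ and let $y$ be rational. Apply to the copy a stopping time that is nearly optimal for $v^{(k)}(q,y)$. By the monotonicity of $(\phi^{(k)})^+$,
\[
V^{(k)}_\sigma\ge\e^{-\alpha\sigma}v^{(k)}(q,y)\quad\text{a.s.\ on }\{\sigma\le q,\ x+X_\sigma\ge y\}.
\]
The supremum over $(q,y)$ gives the reverse inequality. Finally, optional processes that agree at all stopping times are indistinguishable. \qed

\subsection{Proof of Theorem \ref{main}}\label{pfmain}
Let $x'<x$. If $\alpha\ge\psi(1)$, then $G^x-G^{x'}=(\e^x-\e^{x'})Y$ belongs to $\setS$. If $\alpha\ge0$, then
\[
G^x_t-\e^{x-x'}G^{x'}_t=K(\e^{x-x'}-1)\e^{-\alpha t}
\]
belongs to $\setS$. In both cases, Theorem \ref{compare}(i) and Lemma \ref{markov} show that $x'\in E_k(0)$ implies $x\in E_k(0)$. Theorem \ref{compare}(ii) gives $E_k(0)\subset E_{k+1}(0)$. The same holds at every $t\in I$. This proves the form and the order of the regions, with $x_k^\star(t)=\inf E_k(t)$. These functions are Borel because $v^{(k)}$ and $\phi^{(k)}$ are. Proposition \ref{reduction} gives the optimal strategy.

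For the semicontinuity it suffices to consider $t=0<T$. Suppose that $\liminf_{u\downarrow0}x_k^\star(u)<y<x_k^\star(0)$. For the reward $G^y$, right-continuity of $X$ gives $\theta_k(0)=0$. By Lemma \ref{exist}, $y\in E_k(0)$, a contradiction.

We next show that the boundaries are bounded under \eqref{strong}. Put $d=\alpha-\psi(1)\ge0$, and let $\tilde\p$ be the Esscher transform of the law of $X$ with density process $\e^{X_t-\psi(1)t}$. If $d=0$, then $\beta>1$ in \eqref{strong}. Convexity then gives $\psi'(1)<0$ and $\alpha=\psi(1)\le\psi(\beta)/\beta<\alpha/\beta$. Thus
\begin{equation}\label{dzero}
d=0\quad\Longrightarrow\quad\alpha<0\ \text{ and }\ X_t\to-\infty\ \ \tilde\p\text{-a.s.}
\end{equation}
The perpetual call with one right has value $\sup_\tau\tilde\E[\e^{-d\tau}(\e^x-K\e^{-X_\tau})^+;\tau<\infty]$. This is a perpetual put with strike $\e^x$, initial price $K$ and discount rate $d$. Let $M$ be the supremum of $X$ up to an independent exponential time of rate $d$, which is infinite if $d=0$. By \eqref{dzero}, $M<\infty$ $\tilde\p$-a.s. Mordecki's theorem for the perpetual put \cite{Mordecki} (see also \cite{AK}) states that immediate exercise is optimal when $K\le\e^x\,\tilde\E[\e^{-M}]$. Since $v^{(1)}(t,x)$ is at most the perpetual value,
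\[
\log K\le x_k^\star(t)\le x_1^\star(t)\le\log K-\log\tilde\E[\e^{-M}]<\infty .
\]

Now let $T=\infty$. Nothing depends on $t$. Condition \eqref{strong} holds, because $\alpha\ge0$ implies $\psi(1)\le\psi(p)/p<\alpha$. So the thresholds are finite constants. Since $X$ is not non-increasing, $\p(x+X_t>\log K)>0$ for some $t$, and $v^{(1)}>0$. Suppose that $v^{(k)}>v^{(k-1)}$ everywhere. Then $\phi^{(k+1)}>\phi^{(k)}$. An optimal time for $v^{(k)}$ is finite with positive probability, and using it for $v^{(k+1)}$ gives $v^{(k+1)}>v^{(k)}$. Finally, at $x=\log K$ we have $\phi^{(k)}\le v^{(k-1)}<v^{(k)}$, so $x_k^\star>\log K$. \qed

\subsection{Proof of Theorem \ref{converse}}
Put $a=-\alpha$ and $\mu=\psi(1)$, so that $a>0$ and $a+\mu>0$. Write $s=\e^x$, $S_t=s\e^{X_t}$ and $G=G^x$. By the proof of Proposition \ref{reduction}, the best payoff with first exercise time $\tau$ is $\E[(G^++\Rf V^{(1)})_\tau]$. Since $\F_0$ is trivial, either $\tau=0$ a.s.\ or $\tau>0$ a.s. We only consider $s>K$.

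\medskip\noindent\emph{Case 1: $\mu<0$.} Take any $T\in(0,\infty)$, and put $A=\e^{(a+\mu)T}$ and $A'=\e^{aT}$. Then $1<A<A'$ and $\E G_T=As-A'K$. For every stopping time $\tau\le T$,
\[
\E G_\tau-\E G_T=\E\int_\tau^T\big(aK\e^{at}-(a+\mu)sY_t\big)\diff t\le\int_0^T\E\big(aK\e^{at}-(a+\mu)sY_t\big)^+\diff t .
\]
As $s\to\infty$, the right side and $\E[\sup_{t\le T}G_t^-]$ tend to $0$ by dominated convergence. Hence both $v^{(1)}(0,x)$ and $\E G_T^+$ equal $As-A'K+o(1)$.

Let $\delta=T$ with probability $q$, and $\delta=T+1$ otherwise. Then $\Rf V^{(1)}$ equals $q\,\E G_T^+$ at time $0$ and vanishes afterwards. Postponing the first exercise yields at most $v^{(1)}(0,x)$, while $v^{(2)}\ge v^{(1)}$. The payoff from immediate exercise minus $v^{(1)}(0,x)$ is
\[
\Delta_q(s)=s-K+q\,\E G_T^+-v^{(1)}(0,x)=\big(1-(1-q)A\big)s+\big((1-q)A'-1\big)K+o(1).
\]
For $q_0=1-1/A$, this tends to $(A'/A-1)K>0$. Fix $s_0>K$ with $\Delta_{q_0}(s_0)>0$, and then $q\in(0,q_0)$ with $\Delta_q(s_0)>0$. As $s\to\infty$, $\Delta_q(s)\to-\infty$. The assertion follows with $x_0=\log s_0$.

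\medskip\noindent\emph{Case 2: $\mu\ge0$.} Now $G^+$ is a submartingale, so $V^{(1)}$ is the martingale $m_t=\E[G_T^+|\F_t]$. Take $T=1+\ell$ with $\ell>0$. Let $\delta=T$ with probability $q$, and $\delta=\ell$ otherwise. Then $\Rf V^{(1)}$ equals $m_0$ at time $0$, equals $(1-q)m_t$ on $(0,1]$, and vanishes after time $1$. Immediate exercise yields $s-K+m_0$. By optional sampling, a first exercise time $\tau>0$ yields at most
\[
\E\max\{G_1^++(1-q)m_1,\ m_1\}=m_0+h(s),\qquad h(s):=\E(G_1-qm_1)^+ .
\]
This bound is attained by a time with values in $\{1,T\}$. It remains to compare $h(s)$ with $s-K$.

Choose $q=\lambda\e^{-(a+\mu)\ell}$ with $\lambda\in(0,1)$. Then $qm_1=\lambda\e^a\big(S_1-\e^{-\mu\ell}\E[S_T\wedge K|\F_1]\big)$, and therefore
\[
h_\lambda(s)\le h(s)\le h_\lambda(s)+\e^{a-\mu\ell}\,\E[S_T\wedge K],\qquad h_\lambda(s):=\e^a\,\E\big((1-\lambda)S_1-K\big)^+ .
\]
For fixed $s$, the error term tends to $0$ as $\ell\to\infty$. This is clear if $\mu>0$. If $\mu=0$, then $X$ is not deterministic, so $\psi(1/2)<0$, and $\E[S_T\wedge K]\le\sqrt{Ks}\,\e^{\psi(1/2)T}\to0$. Moreover,
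\[
h_\lambda(s)=(1-\lambda)\e^{a+\mu}s-\e^aK+o(1)\qquad\text{as }s\to\infty .
\]
Put $\lambda_0=1-\e^{-(a+\mu)}$. Since $\e^a>1$, there is $s_0>K$ with $h_{\lambda_0}(s_0)<s_0-K$. Choose $\lambda\in(0,\lambda_0)$ with $h_\lambda(s_0)<s_0-K$, and then $\ell$ so large that $h(s_0)<s_0-K$. Since $(1-\lambda)\e^{a+\mu}>1$, we have $h(s)\ge h_\lambda(s)>s-K$ for all large $s$. \qed

\subsection{Proof of Theorem \ref{equation}}
Boundedness was shown in Appendix \ref{pfmain}, whose notation $d$ and $\tilde\p$ we keep. In particular $x_k^\star\in\mathcal B$. We drop the index $k$ from $v$, $\phi$ and $J$. Put $N^y_t=\e^{-\alpha t}\partial\phi(t,y+X_t)$. Apply Theorem \ref{compare}(i) to $G^{y+\varepsilon}\succeq G^y$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. Dominated convergence gives
\begin{equation}\label{Ny}
N^y\succeq\e^yY\succeq0,\qquad N^y\le k\e^yY .
\end{equation}
Hence $0\le J_b(t,y)\le\partial\phi(t,y)\le k\e^y$ for every $b\in\mathcal B$, and $J_b(t,y)=\partial\phi(t,y)$ if $y\ge b(t)$.

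\medskip\noindent\emph{Existence.} Convexity in $\e^z$ gives $\phi(u,z+\eta)\ge\phi(u,z)+(\e^\eta-1)\partial\phi(u,z)$ for all $\eta\in\R$. Use from $y+\eta$ the up-crossing time that is optimal from $y$. This gives
\[
v(t,y+\eta)\ge v(t,y)+(\e^\eta-1)J_{x_k^\star}(t,y).
\]
So $J_{x_k^\star}(t,\cdot)$ is the derivative of $v(t,\cdot)$ wherever the latter exists. Since $v(t,\cdot)$ is locally Lipschitz and vanishes at $-\infty$, \eqref{vrep} follows. At $x=x_k^\star(t)$ it is \eqref{beq}.

\medskip\noindent\emph{Uniqueness.} Let $b\in\mathcal B$ solve \eqref{beq}, and put $g(t,x)=\int_{-\infty}^xJ_b(t,y)\diff y$. It suffices to show that $b(0)=x_k^\star(0)$. By \eqref{beq},
\begin{equation}\label{gap}
g(t,x)-\phi(t,x)=\int_{x\wedge b(t)}^{b(t)}\big(\partial\phi(t,y)-J_b(t,y)\big)\diff y\ge0 .
\end{equation}
For $\sigma\in\setT$, let $\tau^y(\sigma)=\inf\{u\in I:u\ge\sigma,\ y+X_u\ge b(u)\}$. By Tonelli's theorem, the strong Markov property and \eqref{Ny},
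\begin{align*}
\E[\e^{-\alpha\sigma}\phi(\sigma,x+X_\sigma)]&\le\E[\e^{-\alpha\sigma}g(\sigma,x+X_\sigma)]\\
&=\int_{-\infty}^x\E N^y_{\tau^y(\sigma)}\,\diff y\le\int_{-\infty}^x\E N^y_{\tau^y(0)}\,\diff y=g(0,x).
\end{align*}
Take $\sigma=\tau^x(0)$. The semicontinuity of $b$ gives $x+X_\sigma\ge b(\sigma)$ on $\{\sigma<\infty\}$, so the first inequality is an equality. So is the second, because $\tau^y(\sigma)=\tau^y(0)$ for $y\le x$. Thus $g(0,\cdot)=v(0,\cdot)$, and $\tau^x(0)$ is optimal for every $x$. By \eqref{beq}, $b(0)\ge x_k^\star(0)$.

Suppose that $b(0)>x_k^\star(0)$. At $(0,x_k^\star(0))$ the left side of \eqref{gap} vanishes, so $J_b(0,y)=\partial\phi(0,y)$ for some $y<b(0)$. Let $\tau=\tau^y(0)$. Then $\tau>0$ a.s., by the semicontinuity of $b$, and $\E N^y_\tau=N^y_0$. By \eqref{Ny},
\[
1=\E Y_\tau=\tilde\E[\e^{-d\tau};\tau<\infty].
\]
This forces $d=0$ and $\tilde\p(\tau<\infty)=1$.

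If $T=\infty$, then $X$ passes the level $b-y>0$ $\tilde\p$-a.s. By the strong Markov property it is unbounded above, contrary to \eqref{dzero}. If $T<\infty$, then $\tau\le T$ $\p$-a.s., since the two measures are equivalent up to time $T$. Also $\alpha<0$ by \eqref{dzero}. For the reward $G^y$ we obtain
\[
\E Z^{(k)}_\tau\le\e^y-K\,\E[\e^{-\alpha\tau}]+(\Rf V^{(k-1)})_0<Z^{(k)}_0 ,
\]
contrary to the optimality of $\tau$. \qed

\subsection{Proof of Proposition \ref{limit}}
Here $d=\alpha-\psi(1)>0$. A bar marks the perpetual problem. Exercises after $T$ contribute at most $k\e^{x-dT}$, so $v^{(k)}(0,x)\ge\bar v^{(k)}(x)-k\e^{x-dT}$. Also $\phi^{(k)}\le\bar\phi^{(k)}$. If $x<x^\star_{k,\infty}$, it follows that $x\notin E_k(0)$ for large $T$. Hence $\liminf_Tx^\star_{k,T}(0)\ge x^\star_{k,\infty}$.

For the upper bound we first estimate the perpetual value processes. There is a constant $C\ge1$ such that, for $t\le1$ and $\e^x>K$,
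\[
(G^x_0)^+-\E(G^x_t)^+\le\e^x(1-\e^{-dt})+K(\e^{-\alpha t}-1)\le C\e^x(1-\e^{-dt}).
\]
For $\e^x\le K$ the left side is non-positive. By the Markov property, $C\e^xY\succeq(G^x)^+$. The $k$th perpetual value process of the reward $C\e^xY$ is $C\e^xY\sum_{j<k}(\E\e^{-d\delta})^j$. So Theorem \ref{compare}(i) and \eqref{plus} give, for the reward $G^x$,
\begin{equation}\label{ratebound}
kC\e^xY\succeq\bar V^{(k)} .
\end{equation}

Fix $\varepsilon>0$ and put $c=(\e^\varepsilon-1)/2$. Let $V^{(k)},Z^{(k)}$ refer to maturity $T$ and initial value $x+\varepsilon$, extended by zero after $T$. Let $\bar V^{(k)},\bar Z^{(k)}$ refer to the initial value $x$. Put $W^{(k)}=V^{(k)}-\bar V^{(k)}$ and $N^{(k)}=Z^{(k)}-\bar Z^{(k)}$. We claim that for $k\ge1$ there is a constant $L_k$, independent of $x$ and $T$, such that for $T\ge L_k$,
\begin{equation}\label{claim}
W^{(k)}\le N^{(k)}\ \text{ on }[0,T-L_k],\quad\text{and }W^{(k)}\text{ is a strong supermartingale on }[0,T-L_k].
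\end{equation}
The induction uses only the second property, which is trivial for $k=0$ with $L_0=0$.

Choose $\ell$ with $kC\,\p(\delta>\ell)\le c$, and put $T'=T-L_{k-1}-\ell$. Split $\Rf=\Rf'+\Rf''$ according to whether $\delta\le\ell$ or $\delta>\ell$. On $[0,T']$,
\[
N^{(k)}-c\e^xY=\Rf'W^{(k-1)}+\Rf''V^{(k-1)}+\big(c\e^xY-\Rf''\bar V^{(k-1)}\big).
\]
All three terms are strong supermartingales on $[0,T']$. For the first this is the induction hypothesis, and for the second it holds because $V^{(k-1)}\in\setS$. For the third it follows from \eqref{ratebound} and $\Rf''Y=\E[\e^{-d\delta};\delta>\ell]\,Y$.

Let $\tau=\theta_k(0)$ in the problem with maturity $T$, and put $\rho=\tau\wedge T'$ and $\pi=\tilde\p(\tau>T')$. On $\{\tau\le T'\}$ we have $W^{(k)}_\rho\le N^{(k)}_\rho$. On $[0,T']$ we always have $W^{(k)}-N^{(k)}\le V^{(k)}\le k\e^{x+\varepsilon}Y$, because $\Rf\bar V^{(k-1)}\le\bar V^{(k)}$. Since $V^{(k)}_0=\E V^{(k)}_\rho$ by Lemma \ref{exist},
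\begin{align*}
W^{(k)}_0\le\E W^{(k)}_\rho&\le N^{(k)}_0-c\e^x(1-\E Y_\rho)+k\e^{x+\varepsilon}\,\E[Y_{T'};\tau>T']\\
&\le N^{(k)}_0+\pi\e^x\big(k\e^{\varepsilon-dT'}-c(1-\e^{-dT'})\big).
\end{align*}
The last bracket is negative once $T\ge L_k$, for some $L_k>L_{k-1}+\ell$ independent of $x$. Thus
\begin{equation}\label{gapcompare}
(v^{(k)}-\phi^{(k)})(t,x+\varepsilon)\le(\bar v^{(k)}-\bar\phi^{(k)})(x)\qquad\text{for all }x\in\R\text{ and }t\le T-L_k .
\end{equation}
By Lemma \ref{markov}, this is the first part of \eqref{claim}. Equality holds in that part on the perpetual exercise set. The computation in the proof of Lemma \ref{order}, restricted to stopping times $\sigma\le\rho\le T-L_k$, now gives the second part.

Finally, \eqref{gapcompare} at $x=x^\star_{k,\infty}$ shows that $x^\star_{k,T}(0)\le x^\star_{k,\infty}+\varepsilon$ for $T\ge L_k$. \qed

\end{document}
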